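# Monosemantic Neurons at Near-Linear Width: Provable Feature Recovery via Bias Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how wide a sparse autoencoder (SAE) must be to recover $n$ features from their $s$-sparse nonnegative mixtures. Chen, Sheen, Xiong, Wang and Yang proved recovery for a frozen-bias, full-batch version of their bias adaptation algorithm. Their theorem requires Gaussian features and, for equal mixing coefficients, about $n^{(s+3)/2}$ neurons or more. We analyze bias adaptation with an adaptive bias, mini-batches, ReLU activation and two small-batch warm-up steps. For bounded sparsity and balanced features, $O(n\log n)$ randomly initialized neurons recover any sufficiently incoherent dictionary, with no probabilistic model for the features or the coefficients. Moreover, *every* neuron aligns with a single feature after $O(\log n\log\log n)$ steps and remains aligned. The order $n\log n$ is optimal for independently trained neurons, and the frozen-bias algorithm can require $n^{\Omega(s)}$ neurons however long it runs. The main step is to show that ReLU training at a fixed activation frequency expands Hilbert's projective metric among polysemantic neurons.

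> **TL;DR**
> 1. **Near-linear width** suffices for recovery, with an exponent that does not depend on the sparsity.
> 2. **Incoherence replaces Gaussianity**, and co-occurrence may be far above $n^{-1/2}$.
> 3. **All neurons become monosemantic**, so the features can be read off the weights.
> 4. **Lower bounds** show that the width is of optimal order and that the algorithm had to change.

## 1 Introduction

Language models appear to store more concepts than they have dimensions (Elhage et al., 2022). SAEs are widely used to separate these concepts (Bricken et al., 2023), in the hope that each trained neuron represents exactly one of them.

Chen et al. (2025) gave this hope a mathematical basis. They model the data as $X=HV$, where $H$ is sparse and nonnegative and the rows of $V$ are the features. They propose *bias adaptation* (BA), which tunes each neuron's bias so that it fires at a target frequency. For a simplified algorithm, *Modified BA*, they prove that every feature is learned by some neuron.

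Their theorem leaves three gaps. The required width has an exponent that grows with $s$, although a small multiple of $n$ works in their experiments. The features must be Gaussian, and they ask whether incoherence suffices. Finally, the theorem controls only $n$ of the neurons and does not say how to find them. This leads to two questions.

1. Can bias adaptation recover an arbitrary incoherent dictionary from random initialization at near-linear width?
2. Does training make every neuron monosemantic?

We answer both positively, in the same small-output-scale regime. The algorithm restores mini-batches, normalized inputs and an adaptive bias, all of which belong to the practical method but not to Modified BA. It also adds a two-step warm-up.

| | Chen et al. (2025) | Theorem 1(i) | Theorem 1(i) and (ii) |
|---|---|---|---|
| Width | at least $n^{(s+3)/2-o(1)}$ | $n^{1+o(1)}$ | $O(n\log n)$ |
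| Features | i.i.d. Gaussian | coherence $o(1)$ | coherence $o(1/\log n)$ |
| Co-occurrence | $\ll n^{-1/2}$ | $o(1)$ | $O(\log^{-3}n)$ |
| Activation | smooth | ReLU | ReLU |
| Bias | frozen | adaptive | adaptive |
| Neurons controlled | one per feature | one per feature | all |

*Table 1: Guarantees for constant $s$, equal coefficients and balanced feature frequencies.*

### 1.1 Related Works

**Guarantees for SAEs.** The closest result is the main theorem of Chen et al. (2025), from which we take the data model, the small-output-scale limit and the principle of bias adaptation. Rangamani et al. (2018) and Nguyen et al. (2018) analyze autoencoders near the true dictionary. Peng et al. (2026) show that near-optimal sparse dictionaries contain the most prevalent features, which concerns the objective rather than training. Ghosh et al. (2023) show that mini-batch noise makes a one-neuron autoencoder select a single point from orthogonal data.

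**Per-neuron selection rules.** Keeping each neuron's largest activations in a batch is the lifetime sparsity rule of Makhzani and Frey (2015). Iterative Atom Refinement (Christie et al., 2026) starts from a random direction and repeatedly averages the observations most correlated with it. Its analysis shows, in a probabilistic model, that an initial advantage of one atom is amplified. Our update has a similar form. Here, however, features may have different frequencies and unrelated coefficient distributions, so the current leader need not win. We therefore compare two trajectories instead of two atoms.

**Sparse dictionary learning.** Incoherent overcomplete dictionaries can already be learned in polynomial time by clustering or spectral initialization followed by refinement (Arora et al., 2014, 2015; Agarwal et al., 2016). Our subject is the behavior of a randomly initialized SAE. Our warm-up analysis uses the observation behind those methods that strongly correlated samples share a feature.

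**Proof techniques.** Showing that the set of stuck points is thin by coupling two trajectories is an idea of Jin et al. (2017). Hilbert's metric is classically used to prove contraction of positive linear maps (Birkhoff, 1957).

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\Phi$ for the standard Gaussian upper tail. The expression $x=y\pm z$ means $|x-y|\le z$. The letters $C,C_1,C_\star$ denote absolute constants.

## 2 Preliminaries

**A model for feature recovery.** The data consist of $N$ unit vectors
$$x_\ell=\sum_{i=1}^n H_{\ell i}v_i\in\mathbb R^d,\qquad H_{\ell i}\ge0,\qquad \|v_i\|=1.$$
Both $H$ and $V$ are deterministic. A sample *contains* feature $i$ if $H_{\ell i}>0$, and $\mathcal D_i$ is the set of such samples. Let $\bar h=\max_{\ell,i}H_{\ell i}$. We describe the data by the following parameters.

- **Sparsity.** Each sample contains at most $s$ features.
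- **Incoherence.** For $i\ne j$, $|\langle v_i,v_j\rangle|\le\mu$.
- **Occurrence and co-occurrence.** For $i\neq j$, $|\mathcal D_i|\le\rho_1N$ and $|\mathcal D_i\cap\mathcal D_j|\le\rho_2|\mathcal D_i|$.
- **Strength.** Fix $R\ge1$, and call a sample *strong for $i$* if $H_{\ell i}\ge\bar h/R$. Each feature has at least $fN>0$ strong samples. Its other coefficients may be arbitrarily small.

The *imbalance* is $\kappa=\rho_1/f$. We also set
$$k_0=\lceil 3R^3/2\rceil,\qquad m=2sk_0.$$

**SAE architecture.** The SAE has $M$ neurons $(w,b)$ with tied weights. Its output is $\hat x=a\sum_{(w,b)}w\,\phi(\langle w,x\rangle+b)$, and the loss is $\frac12\|\hat x-x\|^2$. As in Chen et al., we divide the gradient by the output scale $a$ and let $a\to0$. The negative gradient in $w$ becomes
$$\bigl[\phi(\langle w,x\rangle+b)+\langle w,x\rangle\,\phi'(\langle w,x\rangle+b)\bigr]x. \tag{1}$$
For ReLU this is $(2\langle w,x\rangle+b)x$ on active samples and zero on the rest.

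**Baseline method.** Modified BA fixes $b<0$, sums (1) over the whole unnormalized dataset, takes a step of size $\eta$, and normalizes $w$.

## 3 Algorithm: Mini-Batch Bias Adaptation

A *batch* consists of independent uniform draws from the data. Each draw carries an independent uniform label in $[0,1]$, used only to break ties.

**One step with $k$ active samples.** Given a unit vector $w$ and a batch:

1. Rank the samples by decreasing $\langle w,x\rangle$. Set $b=-\max\{0,\langle w,x_{(k+1)}\rangle\}$, where $x_{(k+1)}$ has rank $k+1$.
2. Let the *active set* $A$ consist of those among the top $k$ samples with $\langle w,x\rangle>0$. This also fixes the ReLU derivative at the kink.
3. Update
$$w^+=\frac{w+\eta g}{\|w+\eta g\|},\qquad g=\sum_{\ell\in A}(2\langle w,x_\ell\rangle+b)\,x_\ell .$$

> **Algorithm 1.** Let $L_0=\lfloor1/(s\rho_1)\rfloor$. Draw the weights $w^{(0)}$ of the $M$ neurons independently and uniformly from the unit sphere. Split the neurons into fixed groups of size at most $L_0$.
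>
> **Warm-up ($t=1,2$).** Each group draws its own fresh batch of size $L_0$. Its neurons take one step with $k_0$ active samples.
>
> **Training ($t=3,\dots,T$).** Draw a fresh batch of size $L$, shared by all neurons. Each neuron takes one step with $k$ active samples.

The target activation frequency during training is $p=k/L$. No neuron is ever restarted or discarded.

## 4 Dynamics Analysis: All Features Are Learned and All Neurons Are Monosemantic

### 4.1 Main Theorem on Training Dynamics

For a failure probability $\delta\in(0,1)$, define
$$\iota=\log\frac{nMT}{\delta},\qquad \varepsilon=\mu+\frac{\rho_1\rho_2}{p}+\frac{\iota}{k}.$$
The three terms of $\varepsilon$ measure interference, co-occurrence and sampling error.

**Theorem 1.** *There is an absolute constant $C_\star$ such that the following holds with $\Gamma=m^{C_\star}$. Run Algorithm 1 with $\eta\ge10k\sqrt d$, and assume*
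$$\textbf{Frequency Range:}\qquad p\le f/4,\qquad \varepsilon\le1/\Gamma,\qquad\rho_1\le1/\Gamma, \tag{2}$$
$$\textbf{Network Width:}\qquad M\ge200\,f^{-1}(8m\kappa)^{k_0}\,n^{6s\mu}\log(4n/\delta). \tag{3}$$
*Then, with probability at least $1-\delta$:*

*(i) For every feature $i$, some neuron satisfies $\|w^{(t)}-v_i\|\le8m^2\sqrt\varepsilon$ for all $3\le t\le T$.*

*(ii) Suppose also that*
$$\textbf{Low Interference:}\qquad \max\Bigl\{\varepsilon\sqrt k,\ \ \frac{\rho_1\rho_2}{p}\,k\log k,\ \ \rho_1\iota\Bigr\}\le1/\Gamma. \tag{4}$$
*Then every neuron has a feature $i$ with $\|w^{(t)}-v_i\|\le8m^2\sqrt\varepsilon$ for all $T_\star\le t\le T$, where $T_\star\le CR(m+\iota)\log k$.*

The proof is in Appendices A–D. The error is below $1/4$, and distinct features are more than $1$ apart. Under (ii), merging neurons at distance less than $1/2$ therefore gives exactly one cluster per feature.

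**Corollary 2.** *Let $T=1/\delta=n^{10}$. For suitable $k$ and $L$, Theorem 1 holds with error $o(1)$ in each of the following cases.*

*(a) Suppose $s,R=O(1)$, $\kappa\le\operatorname{polylog}n$, $\mu=o(1/\log n)$ and $\kappa\rho_2=O(\log^{-3}n)$. Then both parts hold with $M=O(\kappa^{k_0+1}n\log n)$ and $T_\star=O(\log n\log\log n)$.*

*(b) Suppose $s,R=O(1)$, $\kappa=n^{o(1)}$, $\mu=o(1)$ and $\kappa\rho_2=o(1)$. Then part (i) holds with $M=n^{1+o(1)}$.*

*(c) Suppose every sample contains exactly $s$ features, $R\le1.1$, $\kappa=O(1)$, and $\mu,\rho_2\le n^{-\beta}$ for a fixed $\beta\in(0,1)$. Then both parts hold with $M=O(sn\log n)$, for all $s\le n^{\beta/C}$.*

Case (a) contains the setting of Chen et al., whose analysis takes $d=n^{\Theta(1)}$; here $d\gg\log^3n$ is enough for Gaussian features (Appendix E.1). Case (b) asks of the features only the incoherence used in their identifiability theorem.

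### 4.2 Key Conditions for Reliable Feature Recovery

**Frequency range.** Up to powers of $m$, condition (2) places $p$ between the largest pair frequency $\rho_1\rho_2$ and the feature frequency $f$. One feature can then fill the active set, while samples containing a given pair cannot. The window of Chen et al. lies above the feature frequency. Our algorithm operates there only during warm-up.

**Network width.** The order $n\log n$ cannot be improved for independently trained neurons.

**Proposition 3.** *Let $\mu\le1/2$. Suppose the trained neurons are i.i.d. given some shared randomness, as in Algorithm 1 with groups of size one. If $M\le(1-\beta)n\log n$ for a fixed $\beta>0$, the probability that every feature has a neuron at distance less than $1/2$ is at most $n^{-\beta+o(1)}$.*

**The algorithm has to change.** No sharper analysis of Modified BA can give near-linear width under the hypotheses of Chen et al.

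**Proposition 4.** *Fix $s>1200$. Let $H$ have one row $\mathbf 1_S/\sqrt s$ for each $s$-subset $S\subseteq[n]$, and let $V$ have i.i.d. $\mathcal N(0,1)$ entries with $d=n^5$. Run Modified BA from uniform initialization with $\eta\ge1/N$ and $2\le-b\le(1+o(1))\sqrt{2\log n}$. Let $\phi$ be ReLU or the softplus $\log(1+e^{x\log^2n})/\log^2n$.*

*If $M\le n^{s/400-2}$, then with probability $1-o(1)$, every neuron has cosine at most $2n^{-1/4}$ with every feature at every iteration.*

The proposition covers the biases and learning rates allowed by their theorem. The instance satisfies their data hypotheses, although it is not overcomplete. On the same instance, Corollary 2(c) gives width $O(sn\log n)$.

## 5 Proof Overview

### 5.1 The Warm-Up Localizes Each Neuron

Only $2k_0$ samples are active during warm-up, so afterwards a neuron correlates appreciably with at most $m$ features. All later estimates involve these few features and need only incoherence. With probability of order $f(8m\kappa)^{-k_0}n^{-6s\mu}$, the active samples of the second step share a given feature $i$ and nothing else. Feature $i$ then dominates. This gives part (i).

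### 5.2 Features Can Leave a Neuron but Cannot Enter

Since $p\le f/4$, the leading feature pushes the threshold above the level reached by weak competitors. Low co-occurrence keeps any other feature from appearing often in the active set. The set of surviving features can therefore only shrink.

### 5.3 Polysemantic States Are Unstable

Let $z_j$ be the neuron's correlation with feature $j$, and let $\tau$ be its threshold. Up to small errors and a common factor, one step multiplies $z_j$ by
$$\sum_{\ell:\,H_{\ell j}>\tau/z_j}H_{\ell j}\,(2H_{\ell j}-\tau/z_j).$$
Whatever the coefficients are, this factor increases with $z_j/\tau$. Two neurons with the same survivors, trained on the same batches, therefore separate exponentially until one of them loses a feature. Hence the states that keep all their survivors form a tiny set. Mini-batch noise has size about $k^{-1/2}$ and misses this set with constant probability. Repeating the argument gives part (ii).

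## 6 Conclusion and Future Work

**Conclusion.** Mini-batch bias adaptation recovers incoherent dictionaries from random initialization at near-linear width, and it makes every neuron monosemantic.

**Limitations and future work.** We retain the small-output-scale limit, set the bias by an exact batch quantile, and use a large learning rate. The hyperparameters depend on bounds for $s$, $R$, $\rho_1$ and $f$. The constants are not optimized, and the width is exponential in $R^3$. By Proposition 3, width $O(n)$ requires dependence between neurons. Whether the coupling at a finite output scale achieves this remains open.

## Appendix A: Conventions and Auxiliary Results

Appendices A–D assume the hypotheses of Theorem 1, and constants in $O(\cdot)$ are absolute there. Note that
$$m\ge4s,\qquad m\ge3sR^3,\qquad \mu+1/k\le\varepsilon.$$
Put $\xi=11m^4\varepsilon$. For $C_\star$ large, each of $\mu,1/k,\rho_1,\varepsilon,\xi$ is smaller than any prescribed constant times any prescribed negative power of $m$. We use finitely many such inequalities without further comment.

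Every row $h$ of $H$ satisfies $\|h\|_1\ge1$ and $1\ge\|h\|_1^2(1/s-\mu)$. Hence $\bar h\ge1/s$ and $\|h\|_1^2\le2s$, and
$$|\langle x,x'\rangle|\le\nu:=2s\mu\quad\text{whenever $x,x'$ share no feature.} \tag{5}$$
Also $\rho_1\ge1/n$, so $1/(2s\rho_1)\le L_0\le n$.

Besides the Chernoff and Hoeffding bounds, we use two standard results.

- **Gaussian concentration.** If $F$ is $\Lambda$-Lipschitz and $\gamma\sim\mathcal N(0,I)$, each tail of $F(\gamma)-\mathbb EF(\gamma)$ beyond $u$ has probability at most $e^{-u^2/(2\Lambda^2)}$.
- **Kolmogorov–Rogozin inequality** (Rogozin, 1961). Let $Y_1,\dots,Y_k$ be i.i.d., and suppose $Y_1$ lies in any closed interval of length $l$ with probability at most $1-q$. Then their sum lies in any such interval with probability at most $C/\sqrt{kq}$.

## Appendix B: One Step of Training

### B.1 Localized Neurons

For a unit vector $w$, let $\alpha=\max_j\langle w,v_j\rangle$. If $\alpha>0$, its *profile* is $z_j=\langle w,v_j\rangle/\alpha$, and its set of *survivors* is
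$$S(w)=\{j:z_j\ge3/(4R)\}.$$
This set is nonempty. For $|J|\le m$, we say that $w$ is *localized on $J$* if
$$\alpha\ge m^{-4},\qquad z_j\ge-\xi\ \text{ for all } j,\qquad z_j\le\xi\ \text{ for } j\notin J.$$
In that case $S(w)\subseteq J$.

Fix such a $w$ and a batch. Introduce the rescaled quantities
$$G=H/\bar h,\qquad u_\ell=\sum_jG_{\ell j}z_j,\qquad \tau=\frac{-b}{\alpha\bar h},\qquad\varphi_\ell=2u_\ell-\tau .$$
Then $w^+$ is the normalization of
$$\tilde w=\sum_jW_jv_j+\omega w,\qquad W_j=\sum_{\ell\in A}\varphi_\ell G_{\ell j},\qquad \omega=\frac1{\eta\alpha\bar h^2}\le\frac{m^6}{k}\le1. \tag{6}$$

Call a sample *foreign* if it contains no feature of $J$. Call it *$j$-pure* if $j$ is the only feature of $J$ it contains, and *mixed* if it contains at least two. Localization gives
$$|u_\ell|\le s\xi\ \text{ (foreign)},\qquad u_\ell=G_{\ell j}z_j\pm s\xi\ \text{ ($j$-pure)},\qquad u_\ell\le s\ \text{ (always)}. \tag{7}$$
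Let $A_j$ be the set of active $j$-pure samples, with $A_j=\emptyset$ for $j\notin J$. Let $P_j=\sum_{\ell\in A_j}\varphi_\ell G_{\ell j}$.

**Lemma 5.** *Suppose $\tau\ge1/R-s\xi$. Every sample with $u_\ell\ge\tau$ is either mixed or $j$-pure for some $j\in S(w)$. In the second case,*
$$G_{\ell j}\ge\frac3{4R},\qquad \frac3{4R}\le\varphi_\ell\le2,\qquad \frac1{2R^2}\le\varphi_\ell G_{\ell j}\le2 .$$

*Proof.* By (7), the sample is not foreign. If it is $j$-pure, then $G_{\ell j}z_j\ge1/R-2s\xi\ge3/(4R)$, and both factors are at most one. Finally, $\tau\le\varphi_\ell\le2(1+s\xi)-\tau\le2$. ∎

### B.2 Good Batches

Let $r=\lceil e^2L\rho_1\rho_2+4\iota\rceil$, so that $r\le7.4k\varepsilon$. A training batch is *good* if every feature has at least $k+1$ strong samples in it, and every pair of features occurs together in at most $r$ of its samples.

Each strong count has mean at least $Lf\ge4k$, so it is at most $2k$ with probability at most $e^{-k/2}\le e^{-4\iota}$. Each pair count reaches $r$ with probability at most $(eL\rho_1\rho_2/r)^r\le e^{-4\iota}$. Therefore
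$$\mathbb P(\text{a given batch is not good})\le n^2e^{-4\iota}\le\delta/(8T). \tag{8}$$

**Lemma 6 (One step).** *Let $w$ be localized on $J$, and let the batch be good.*

*(a) We have $\tau\ge1/R-s\xi$. For some $B\in[k/(8mR^2),3k]$, the new profile satisfies $z_j^+=P_j/B\pm\xi$ for all $j$.*

*(b) The vector $w^+$ is localized on $J$, and $S(w^+)\subseteq S(w)$.*

*(c) If $S(w)=\{i\}$, then $\|w^+-v_i\|\le8m^2\sqrt\varepsilon$.*

*Proof.* (a) Some feature has $z_j=1$. Its $k+1$ strong samples have $u_\ell\ge1/R-s\xi$, which bounds $\tau$. Thus $|A|=k$ and Lemma 5 applies. At most $m^2r/2\le k/2$ samples are mixed, so
$$\frac{k}{4R^2}\le\sum_jP_j\le2k,\qquad P_j=0\ \text{ for }j\notin S(w). \tag{9}$$

An active sample that contains $j$ but is not $j$-pure also contains a feature of $J\setminus\{j\}$. There are at most $mr$ such samples, and each has $\varphi_\ell\le2s$. Hence
$$0\le W_j-P_j\le2smr,\qquad \|W\|_1\le2s^2k.$$
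By (6),
$$|\langle\tilde w,v_j\rangle-P_j|\le2smr+2s^2\mu k+1\le E:=4m^2k\varepsilon .$$
Let $B=\max_j\langle\tilde w,v_j\rangle$. By (9), $k/(4mR^2)-E\le B\le2k+E$, which gives the stated range. Also $E/B\le32m^3R^2\varepsilon\le\xi$.

(b) The profile conditions and the inclusion follow from (a) and (9). Since $\|\tilde w\|\le3s^2k$, we also have $\alpha^+\ge1/(24ms^2R^2)\ge m^{-4}$.

(c) Here $W_i\ge k/(4R^2)$, and $W_j\le2smr$ for $j\ne i$. Thus
$$\Bigl\|\sum_{j\ne i}W_jv_j\Bigr\|^2\le\|W\|_1\bigl(2smr+\mu\|W\|_1\bigr)\le2s^2kE,$$
so $\|\tilde w-W_iv_i\|\le3smk\sqrt\varepsilon$. After normalization,
$$\|w^+-v_i\|\le\frac{2\|\tilde w-W_iv_i\|}{W_i}\le24sR^2m\sqrt\varepsilon\le8m^2\sqrt\varepsilon.\qquad∎$$

## Appendix C: The Warm-Up and Proof of Theorem 1(i)

Write $w^{(0)}=\gamma/\|\gamma\|$ with $\gamma\sim\mathcal N(0,I_d)$. Call a neuron *responsive* if some sample in its first batch has $\langle w^{(0)},x\rangle\ge1/(10\sqrt d)$. For $t=1,2$, let $J_t$ be the set of features in its active samples up to step $t$. Then $|J_1|\le sk_0$ and $|J_2|\le m$.

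**Lemma 7 (Localization).** *If a neuron is responsive, then $w^{(t)}$ is localized on $J_t$ for $t=1,2$.*

*Proof.* Active samples have positive weights. So $w^{(t)}$ is the normalization of $w^{(0)}+\sum_jc_jv_j$, where $c\ge0$ is supported on $J_t$ and does not decrease from $t=1$ to $t=2$. The top sample of the first batch alone gives $\|c\|_1\ge\eta/(10\sqrt d)\ge k$. Hence $\|c\|_\infty\ge k/m$, and for every $i$,
$$\Bigl\langle w^{(0)}+\sum_jc_jv_j,\ v_i\Bigr\rangle=c_i\pm(1+m\mu\|c\|_\infty)=c_i\pm m\varepsilon\|c\|_\infty . \tag{10}$$
The profile conditions follow because $2m\varepsilon\le\xi$. The vector has norm at most $2m\|c\|_\infty$, so $\alpha\ge1/(4m)$. ∎

**Lemma 8 (Capturing a feature).** *For each neuron and each feature $i$, there is an event of probability at least*
$$\pi_0=\tfrac1{96}\,f\,n^{-6s\mu}(8m\kappa)^{-k_0}$$
*on which the neuron is responsive and $S(w^{(2)})=\{i\}$. The event depends only on $\gamma$ and the two warm-up batches. Given these batches, its probability is at most $1/(2L_0)$.*

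*Proof.* We build the event in three steps, using $1-x\ge4^{-x}$ on $[0,1/2]$.

**Step 1: The first batch.** Require that some sample $x^*$ is strong for $i$, and that no other sample shares a feature with $x^*$. Different positions of $x^*$ give disjoint events. The probability is therefore at least $L_0f(1-s\rho_1)^{L_0}\ge L_0f/4$.

**Step 2: The initialization.** Define $\zeta\ge1$ by $\Phi(\zeta)=1/(2L_0)$. Then $e^{\zeta^2/2}\le L_0\le n$. Write $\gamma=\gamma_*x^*+\gamma^\perp$ with $\gamma^\perp\perp x^*$, and require
$$\gamma_*>\frac{\zeta}{1-\nu},\qquad\|\gamma^\perp\|^2\le4d,\qquad\langle\gamma^\perp,x\rangle\le\zeta\ \text{ for all }x\text{ in the batch}.$$
The first requirement gives the claimed conditional upper bound. The other two are independent of it. By Markov's inequality and a union bound, they hold together with probability at least $1/4$.

For $x\ge1$, the ratio of $\Phi(x)$ to the Gaussian density lies in $[1/(2x),1/x]$. Since $(1-\nu)^{-2}\le1+3\nu$,
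$$\Phi\Bigl(\frac\zeta{1-\nu}\Bigr)\ge\frac{1-\nu}2\,e^{-3\nu\zeta^2/2}\,\Phi(\zeta)\ge\frac{n^{-6s\mu}}{6L_0}.$$
So Steps 1 and 2 together have probability at least $fn^{-6s\mu}/96$.

By (5), every other sample has $\langle\gamma,x\rangle\le\nu\gamma_*+\zeta<\gamma_*$, so $x^*$ ranks first. Also $\langle w^{(0)},x^*\rangle\ge1/\sqrt{5d}$, so the neuron is responsive. Because $x^*$ has the largest weight, $c_i\ge\|c\|_\infty/(Rk_0)$ in (10) at $t=1$. The profile of $w^{(1)}$ therefore has $z_i\ge1/(2Rk_0)$.

**Step 3: The second batch.** Require that:

- $k_0$ samples are strong for $i$, meet $J_1$ only in $i$, and pairwise share only $i$;
- all other samples avoid $J_1$.

Draw the $k_0$ special samples in order. Each must avoid at most $m$ features other than $i$, so each qualifies with probability at least $f-m\rho_1\rho_2\ge f/2$. Given Steps 1 and 2, the probability is at least
$$\binom{L_0}{k_0}\Bigl(\frac f2\Bigr)^{k_0}(1-sk_0\rho_1)^{L_0}\ge\Bigl(\frac{L_0f}{8k_0}\Bigr)^{k_0}\ge(8m\kappa)^{-k_0}.$$

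Now apply (6) and (7) to $w^{(1)}$ with $J=J_1$. The special samples are $i$-pure and the rest are foreign. So the special samples form the active set, $0\le\tau\le s\xi$, and $\varphi_\ell=2G_{\ell i}z_i(1\pm0.01)$. Every $j\ne i$ occurs in at most one of them, which gives
$$W_i\ge1.98\,z_ik_0/R^2\ge2.97\,Rz_i,\qquad W_j\le2.02\,z_i\le0.69\,W_i/R .$$
Since $W_i\ge1/k_0$, for every $j$ we have
$$|\langle\tilde w,v_j\rangle-W_j|\le m\mu W_i+m^6/k\le0.01\,W_i/R.$$
Thus $z_i^+=1$, and $z_j^+\le0.70/(0.99R)<3/(4R)$ for $j\neq i$. ∎

**Proof of Theorem 1(i).** Fix $i$ and a group of size $M_0\le L_0$. Given the group's batches, the events of Lemma 8 are independent across its neurons, with a common probability $\pi\le1/(2L_0)$. At least one of them occurs with probability $1-(1-\pi)^{M_0}\ge M_0\pi/2$. Averaging over the batches gives at least $M_0\pi_0/2$.

The groups are independent. By (3), no neuron captures $i$ with probability at most $e^{-M\pi_0/2}\le\delta/(4n)$. By (8), all training batches are good except with probability $\delta/8$. Outside these failure events, Lemma 7 and induction with Lemma 6(b,c) prove the claim. The total failure probability is at most $3\delta/8$. ∎

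## Appendix D: Instability of Mixtures and Proof of Theorem 1(ii)

This appendix also assumes (4).

### D.1 Every Neuron Is Responsive

**Lemma 9.** *A neuron fails to be responsive with probability at most $3e^{-4\iota}$.*

*Proof.* Let $q=\lceil400\iota\rceil$. By (4), $L_0\ge4q$ and $qs\rho_1\le1/2$. Also $q\nu\le1/2$, because $\mu\iota\le\varepsilon^2k\le\Gamma^{-2}$.

Scan the first batch, keeping each sample that shares no feature with those already kept. Until $q$ are kept, each sample is kept with conditional probability at least $1/2$. So we obtain $q$ samples except with probability $e^{-q/2}$. By (5), their Gram matrix has spectrum in $[1/2,3/2]$. In particular $d\ge q$.

Sum $\max\{\langle\gamma,x\rangle,0\}$ over these samples. The sum has mean $q/\sqrt{2\pi}$ and is $\sqrt{3q/2}$-Lipschitz in $\gamma$. It therefore exceeds $q/5$ except with probability $e^{-q/100}$. Finally, $\|\gamma\|\le2\sqrt d$ except with probability $e^{-d/2}$. When both events hold, some sample has $\langle w^{(0)},x\rangle\ge1/(10\sqrt d)$. ∎

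### D.2 Expansion in Hilbert's Metric

Fix $S\subseteq J$ with $|J|\le m$ and $|S|\ge2$. Let $\mathcal L_S$ be the set of unit vectors that are localized on $J$ and have survivor set $S$. For $w,\hat w\in\mathcal L_S$, define
$$\Delta(w,\hat w)=\max_{i,j\in S}\log\frac{z_i\hat z_j}{\hat z_iz_j}\le2\log(4R/3).$$
Call a batch *clean* if it is good and has no mixed sample.

**Lemma 10 (Expansion).** *Update $w$ and $\hat w$ on the same clean batch. If $w,\hat w,w^+,\hat w^+\in\mathcal L_S$, then*
$$\Delta(w^+,\hat w^+)\ge\Bigl(1+\frac1{8R}\Bigr)\Delta(w,\hat w)-C_1m^2\xi$$
*for an absolute constant $C_1\ge1$.*

*Proof.* Hats denote quantities for $\hat w$. For $j\in S$, let $\theta_j=\tau/z_j$, and put $\chi=2sR\xi$. By (7), a $j$-pure sample satisfies
$$u_\ell\ge\tau\ \Longrightarrow\ G_{\ell j}\ge\theta_j-\chi,\qquad\quad G_{\ell j}>\theta_j+\chi\ \Longrightarrow\ \ell\in A_j. \tag{11}$$
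Since $j\in S(w^+)$, Lemma 6(a) shows that $A_j\ne\emptyset$. Hence $1/(2R)\le\theta_j\le2$.

**Step 1: Growth factors.** Define
$$\Psi_j=\sum_{\ell\in A_j}G_{\ell j}(2G_{\ell j}-\theta_j).$$
For $\ell\in A_j$, (7) and Lemma 5 give $z_j(2G_{\ell j}-\theta_j)=\varphi_\ell(1\pm3sR\xi)$. So every term of $\Psi_j$ is at least $1/(4R^2)$, and $z_j\Psi_j=P_j(1\pm3sR\xi)$. Since $z_j^+\ge3/(4R)$, Lemma 6(a) yields
$$\log z_j^+=\log z_j+\log\Psi_j-\log B+O(\chi).$$

Let
$$y_j=\log(\hat\theta_j/\theta_j),\qquad y_j'=y_j+\log(\Psi_j/\hat\Psi_j).$$
The number $y_j$ differs from $\log(z_j/\hat z_j)$ by a constant independent of $j$. Therefore
$$\Delta(w,\hat w)=\max y-\min y,\qquad\Delta(w^+,\hat w^+)=\max y'-\min y'+O(\chi).$$
It suffices to prove
$$\max y'\ge\Bigl(1+\frac1{8R}\Bigr)\max y-O(R^3\chi). \tag{12}$$
Indeed, exchanging $w$ and $\hat w$ negates $y$ and $y'$. Adding the two inequalities then proves the lemma, because $R^3\chi\le m^2\xi$.

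**Step 2: Separated thresholds.** Let $i$ maximize $y$, and suppose that $\hat\theta_i-\theta_i>2\chi$. Then $\hat A_i\subseteq A_i$ by (11). For $\ell\in\hat A_i$,
$$\frac{2G_{\ell i}-\theta_i}{2G_{\ell i}-\hat\theta_i}\ge1+\frac{\hat\theta_i-\theta_i}2 .$$
Using $\log(1+x)\ge x/2$ on $[0,1]$, we obtain
$$\log\frac{\Psi_i}{\hat\Psi_i}\ge\frac{\hat\theta_i-\theta_i}4=\frac{\theta_i(e^{y_i}-1)}4\ge\frac{y_i}{8R}.$$
This proves (12) in this case.

**Step 3: The remaining case.** Otherwise $\max y\le4R\chi$, and so $\hat\theta_j-\theta_j\le8R\chi$ for every $j\in S$. It is now enough to find $i$ with $y_i'\ge-O(R^3\chi)$.

Let $U=\{j\in S:\theta_j\le\hat\theta_j+2\chi\}$. If $j\in S\setminus U$, then by (11) every $j$-pure sample with $u_\ell\ge\tau$ belongs to $\hat A_j$. By Lemma 5 and cleanliness, the top $k+1$ samples for $w$ are pure for features in $S$. They cannot all be active for $\hat w$, so $U\neq\emptyset$.

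Both neurons have exactly $k$ active samples, and $|A_j|\le|\hat A_j|$ outside $U$. Hence some $i\in U$ has $|A_i|\ge|\hat A_i|$. For this $i$,
$$|\theta_i-\hat\theta_i|\le8R\chi,\qquad y_i\ge-4R\chi.$$
By (11), every sample in the symmetric difference of $A_i$ and $\hat A_i$ has $G_{\ell i}=\theta_i+O(R\chi)$.

Choose an injection $\hat A_i\to A_i$ that fixes their intersection. It matches each term of $\hat\Psi_i$ with a term of $\Psi_i$ that differs from it by $O(R\chi)$. All terms are at least $1/(4R^2)$, so $\Psi_i\ge(1-O(R^3\chi))\hat\Psi_i$. Thus $y_i'\ge-O(R^3\chi)$. ∎

### D.3 Anti-Concentration from Mini-Batch Noise

Set $\sigma=16C_1Rm^2\xi$, so that $1/k\le\xi\le\sigma\le1$.

**Lemma 11.** *Fix $w$ localized on $J$, distinct $i,j\in J$, and $\lambda\in(0,1]$. For a fresh training batch,*
$$\mathbb P\bigl(\text{the batch is good},\ \ i,j\in S(w^+),\ \ |z_i^+-\lambda z_j^+|\le2\sigma\bigr)\le1/4 .$$

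*Proof.* By Lemma 6(a), the event implies $\tau\ge1/R-s\xi$ and
$$\min(P_i,P_j)\ge\frac{k}{16mR^3},\qquad|P_i-\lambda P_j|\le12\sigma k. \tag{13}$$
We bound the probability of these consequences without conditioning on goodness.

Condition on the value $u_\ell$ and the label of the sample of rank $k+1$. This fixes $\tau$, and we may assume $\tau\ge1/R-s\xi$. The $k$ higher-ranked samples, listed in random order, are then i.i.d. from the law of one draw conditioned to rank higher. Let $q_i$ and $q_j$ be the probabilities that such a draw is $i$-pure and $j$-pure. Put $q_0=1/(128mR^3)$.

If $q_i\le q_0$, then Lemma 5 gives $\mathbb EP_i\le2kq_0$. By Markov's inequality, the first condition in (13) has probability at most $1/4$. The same holds if $q_j\le q_0$.

Otherwise, $P_i-\lambda P_j$ is a sum of $k$ i.i.d. terms. Each term is at least $1/(2R^2)$ with probability $q_i>q_0$. It is nonpositive with probability $1-q_i\ge q_j>q_0$. So any interval of length $1/(4R^2)$ contains it with probability at most $1-q_0$.

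Cover $[-12\sigma k,12\sigma k]$ by $O(R^2\sigma k)$ such intervals. By the Kolmogorov–Rogozin inequality, the second condition in (13) has probability
$$O\Bigl(\frac{R^2\sigma k}{\sqrt{kq_0}}\Bigr)=O\bigl(m^8\varepsilon\sqrt k\bigr).$$
By (4), this is at most $1/4$. ∎

### D.4 Elimination of Survivors

Let $T_1=\lceil70R\log k\rceil$. A *stage* is a block of $T_1+1$ consecutive training steps within the horizon $T$.

**Lemma 12.** *Start a stage at any $w\in\mathcal L_S$ with $|S|\ge2$. With probability at least $1/2$, all its batches are good and the survivor set shrinks strictly.*

*Proof.* A batch has a mixed sample with probability at most $m^2L\rho_1\rho_2=m^2k\rho_1\rho_2/p$. By (8) and (4), all batches of the stage are clean with probability at least $3/4$.

Condition on the *last* $T_1$ batches, and suppose that they are clean. Let $\mathcal K$ be the set of points of $\mathcal L_S$ whose trajectory under these batches stays in $\mathcal L_S$.

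Any two points of $\mathcal K$ have $\Delta<\sigma$. Otherwise, Lemma 10 would multiply their distance by at least $1+1/(16R)$ at each step. The final distance would be at least $\sigma e^{T_1/(32R)}\ge k$, which exceeds the bound $2\log(4R/3)$.

If $\mathcal K$ is nonempty, fix $\hat w\in\mathcal K$ and distinct $i,j\in S$ with $\lambda=\hat z_i/\hat z_j\le1$. Every point of $\mathcal K$ then satisfies $|z_i-\lambda z_j|\le e^\sigma-1\le2\sigma$. The first batch of the stage is independent of the later ones. By Lemma 11, the probability that it is good and sends $w$ into $\mathcal K$ is at most $1/4$.

So with probability at least $1/2$, all batches are clean and the trajectory leaves $\mathcal L_S$. By Lemma 6(b), it can leave only by losing a survivor, and that survivor does not return. ∎

**Proof of Theorem 1(ii).** Let $K=\lceil4m+16\iota\rceil$ and $T_\star=3+K(T_1+1)$. We may assume $T\ge T_\star$.

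Fix a neuron, and condition on a warm-up in which it is responsive. By Lemma 7, $w^{(2)}$ is localized on $J=J_2$. Divide the following steps into $K$ stages. Call a stage a *success* if at least one of the following holds:

- some training batch up to its end is not good;
- it starts with a single survivor;
- the survivor set shrinks during it.

By Lemma 12, each stage is a success with conditional probability at least $1/2$. So there are fewer than $m$ successes with probability at most $e^{-K/8}\le e^{-2\iota}$. If all batches are good, $m$ successes leave a single survivor $i$. Lemma 6(b,c) then gives $\|w^{(t)}-v_i\|\le8m^2\sqrt\varepsilon$ for all $T_\star\le t\le T$.

Take a union bound over the neurons, and include Lemma 9 and the failure events of part (i). The total failure probability is at most $3\delta/8+3Me^{-4\iota}+Me^{-2\iota}\le\delta$. ∎

## Appendix E: Remaining Proofs

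### E.1 Proof of Corollary 2

Take $k=\lceil9\Gamma^2\iota^2\rceil$ and $L=\lceil4k/f\rceil$. Then $f/5\le p\le f/4$, so $\rho_1\rho_2/p\le5\kappa\rho_2$ and
$$\varepsilon\sqrt k\le(\mu+5\kappa\rho_2)\sqrt k+\frac1{3\Gamma}.$$
Counting nonzero entries of $H$ gives $1/n\le\rho_1=\kappa f\le\kappa s/n$. In all cases $\iota=\Theta(\log n)$. Substitution verifies (2) in all three cases, and (4) in cases (a) and (c). In those two cases $n^{6s\mu}=O(1)$, while in case (b) it is $n^{o(1)}$.

The widths in (a) and (b) follow from $f^{-1}\le\kappa n$. In (c), we have $k_0=2$, $m=4s$ and $\rho_1\ge s/n$. The right side of (3) is then $O((n/s)s^2\log n)$. ∎

**Comparison with the setting of Chen et al.** They assume that $s=O(1)$, that $H$ has unit rows, and that the nonzero entries of each column have average $\Theta(1)$. A constant fraction of these entries is therefore bounded below by a constant. Their features and samples have norm $\Theta(\sqrt d)$, so normalizing both changes each coefficient by a bounded factor. Thus $R=O(1)$, and their balance condition gives $\kappa\le\operatorname{polylog}n$. They assume $\rho_2\ll n^{-1/2}$, and Gaussian features have $\mu=O(\sqrt{\log n/d})$ with high probability. So case (a) applies.

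For equal coefficients, their bias condition requires $b^2/2\ge(\frac12+\frac1{2s}-o(1))\log n$. Their width condition requires $M\ge n^{1-o(1)}e^{sb^2/2}$. Together these give the exponent $(s+3)/2$ in Table 1.

### E.2 Proof of Proposition 3

Condition on the shared randomness. The open balls of radius $1/2$ around the features are disjoint. Let $\pi_i$ be the probability that a neuron lands in the $i$-th ball, and let $Z$ count the empty balls. By convexity,
$$\mathbb EZ=\sum_i(1-\pi_i)^M\ge n(1-1/n)^M\ge n^{\beta-o(1)}.$$
Since $1-\pi_i-\pi_j\le(1-\pi_i)(1-\pi_j)$, the indicators in $Z$ have nonpositive covariances. Hence $\operatorname{Var}Z\le\mathbb EZ$, and Chebyshev's inequality gives $\mathbb P(Z=0)\le1/\mathbb EZ$. ∎

### E.3 Proof of Proposition 4

Here the features are not normalized. Put $\tau=-b$ and $\varphi(u)=\phi(u-\tau)+u\phi'(u-\tau)$. For either activation and large $n$,
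$$\mathbf 1\{u>\tau\}-n^{-10}\le\varphi(u)\le(2|u|+1)e^{\tau(u-\tau+1)}+n^{-10}. \tag{14}$$
Also $\varphi(u)=(2+o(1))u$ uniformly for $u\ge n$.

Each iterate is the normalization of $w^{(0)}+V^\top c^{(t)}$, where $c^{(t)}$ accumulates the gradient coefficients. We show that for all $t\ge1$, $c^{(t)}$ lies in
$$\mathcal C=\{c\in\mathbb R^n:\ \min c\ge n^{-2.2},\ \ \max c\le n^{1/4}\min c\}.$$

**Step 1: Initialization.** For each neuron, $y=Vw^{(0)}\sim\mathcal N(0,I_n)$. Let
$$\beta=\frac1{20},\qquad\lambda=\frac{\tau}{\sqrt s},\qquad\zeta=\frac{\sqrt s\,(\tau+\beta\sqrt{2\log n})}{s-1}.$$
With probability $1-o(1)$, every neuron satisfies
$$\|y\|_\infty\le\beta\sqrt{2s\log n},\qquad\frac1n\sum_je^{\lambda y_j}\le2e^{\lambda^2/2},\qquad\#\{j:y_j>\zeta\}\ge\frac{n\Phi(\zeta)}2 .$$
Indeed, the first bound fails for some neuron with probability at most $2Mn^{1-s/400}\le2/n$. It implies $e^{\lambda y_j}\le n^{2\beta+o(1)}$, so the second follows from Hoeffding's inequality for the truncated variables. The third follows from the Chernoff bound, since $\Phi(\zeta)\ge n^{-0.01}$. These last two each add at most $e^{-\sqrt n}$ per neuron to the failure probability.

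**Step 2: The first update.** Let $U_j$ be the average of $\varphi(\sum_{i\in S}y_i/\sqrt s)$ over the $s$-sets $S\ni j$. By Maclaurin's inequality, the average product over $(s-1)$-subsets of nonnegative numbers is at most the $(s-1)$-th power of their mean. With (14), this gives
$$U_j\le n^{2\beta+o(1)}e^{-\tau^2}\bigl(3e^{\lambda^2/2}\bigr)^{s-1}+n^{-10}\le n^{0.11}e^{-\tau^2/2}.$$
If the other $s-1$ coordinates in $S$ exceed $\zeta$, then $\sum_{i\in S}y_i/\sqrt s>\tau$. Moreover,
$$\frac{(s-1)\zeta^2}2\le\frac{\tau^2}2+\Bigl(2\beta+\beta^2+\frac{(1+\beta)^2}{s-1}+o(1)\Bigr)\log n .$$
Hence
$$U_j\ge(\Phi(\zeta)/3)^{s-1}-n^{-10}\ge n^{-0.11}e^{-\tau^2/2}.$$
Since $c_j^{(1)}=\eta N\sqrt s\,U_j/n$, we conclude that $c^{(1)}\in\mathcal C$.

**Step 3: Invariance.** With probability $1-o(1)$, every entry of $VV^\top/d-I$ has absolute value at most $n^{-2}$. Uniformly over $c\in\mathcal C$, the normalization $w$ of $w^{(0)}+V^\top c$ then satisfies
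$$\langle w,v_j\rangle=(1+o(1))\sqrt d\,c_j/\|c\|\quad\text{for all }j. \tag{15}$$
In particular, every sample has $\langle w,x\rangle\ge n$. So the next increment of $c$ is a positive multiple of a vector with entries $(1+o(1))(c_j+(s-1)\bar c)$, where $\bar c$ is the mean of $c$. The ratio of its largest entry to its smallest is at most
$$(1+o(1))\Bigl(1+\frac{n^{1/4}}{s-1}\Bigr)\le n^{1/4}.$$
Adding this increment keeps $c$ in $\mathcal C$.

By induction, $c^{(t)}\in\mathcal C$ for all $t\ge1$, and (15) bounds every cosine by $(1+o(1))n^{-1/4}$. At $t=0$, the bound on $\|y\|_\infty$ gives the same conclusion. ∎
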